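# Individual Service Guarantees with an Unchanged Mean-Field Model: Finite-State Loads and Interior Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized control makes a population of flexible loads predictable for the grid, but the service received by one load wanders like a random walk. We show that this risk can be removed with no change in the mean-field model. The load has a finite, irreducible and aperiodic transition graph. The mean-field trajectory is revealed online, and is arbitrary except that every action has probability at least $\varepsilon$ at every time.

If the load controls all of its transitions, a causal local rule reproduces the trajectory exactly. It also keeps every cumulative service metric within $O(\varepsilon^{-1}\log(2/\varepsilon))$ of the population average, for all time and with probability one. This order is optimal up to the logarithm. For $N$ numbered loads and fixed $\varepsilon$, a deterministic version keeps the guarantee and follows the model within $O(1/N)$, uniformly in time. Under exogenous noise we obtain exponential tails for integer-valued metrics whose mean can be steered.

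For fully controlled loads the condition on $\varepsilon$ can be dropped at a small cost. Imposing a large tolerance $B$ on every load, rather than on the average, loses a fraction $O(\sqrt{\log B/B})$ of tracking capacity. A pool pump model shows that the exponent $1/2$ is sharp. All constants depend on the load model.

## I. Introduction

A large population of pool pumps or water heaters can help balance the grid, provided its total consumption responds predictably to a command. Meyn, Barooah, Bušić, Chen and Ehren [1] obtained this predictability through randomization. A balancing authority (BA) broadcasts a scalar $\zeta_t$, each load makes a random transition with matrix $P_{\zeta_t}$, and the population follows the mean-field model $\mu_{t+1}=\mu_tP_{\zeta_t}$. All grid-level design rests on this model.

The consumer bears the cost of the randomization. The run time accumulated by one pump departs from the population average on the scale $\sqrt t$. This risk is the first open issue listed in [1], whose authors expected that hard constraints could be added without disturbing their analysis. The remedy developed since then is *opt-out* control, in which a load ignores the BA when its service is about to leave a given band [2], [3]. Opting out alters the aggregate dynamics, and its effect on tracking was assessed by simulation.

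We show that the aggregate dynamics need not be altered. The mean-field model fixes how many loads make each transition, but it leaves open which loads do so. Consider a finite, irreducible and aperiodic load, and any mean-field trajectory in which each action always has probability at least $\varepsilon$.

1. If the load is fully controlled, as in [1], a causal local rule reproduces the trajectory exactly. All cumulative service metrics stay within $O(\varepsilon^{-1}\log(2/\varepsilon))$ of their averages with probability one (Theorem 2.1). Order $1/\varepsilon$ is necessary.
2. With exogenous noise there is a dichotomy for scalar integer-valued metrics. Either the deviation can be given exponential tails, uniformly in time, or no rule with the same trajectory changes its standard deviation by more than a constant (Theorem 2.2).
3. A population of $N$ fully controlled loads can keep the hard guarantee and stay within $O(N^{-1/2})$ of the model in mean, uniformly in time and under feedback. If the loads are numbered, the error is $O(1/N)$ with no randomization (Theorem 2.8).

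A consequence concerns capacity, which is estimated by simulation in [1]. For fully controlled loads, with no condition on $\varepsilon$, individual constraints and average constraints give the same capacity up to a factor $1-O(\sqrt{\log B/B})$, where $B$ is the tolerance (Theorem 2.9).

The construction adds a service counter to the state. We first solve the problem with *signed* probabilities, which is a linear problem and can be done causally. Averaging over a random initial value of the counter then makes the solution nonnegative. A small auxiliary population removes the tails.

The closest work on loads is that of Tindemans, Trovato and Strbac [4]. They obtain an exact mean response within hard temperature limits for a first-order thermal model, using population dynamics of their own design. Constraints can also be built into the state space before the trajectory is optimized [5]. Here the trajectory is given. It may come from [1], from the designs in [6], [7], or from any other controller.

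Related rounding results are of two kinds. Bounded cumulative error is classical when choices are not restricted by a state [8], [9], and for a single binary choice it can be combined online with exact marginals [10]. For a fixed Markov chain, rotor walks have bounded occupation error [11], and rounded populations follow their means [12], [13]. In Markov decision theory, steering policies attain prescribed long-run averages [14], while policies designed for expected constraints can violate pathwise ones arbitrarily [15]. We know of no earlier result that combines exact time-varying marginals with a horizon-free pathwise bound on a general transition graph.

Two ideas in the proof have precedents. Convolution can make a signed function nonnegative [16], and a random offset with a preserved law is used in online discrepancy [17].

Section II contains the general theory. Section III applies it to pools and gives the lower bounds. Conclusions are in Section IV, and three lemmas are proved in the Appendix.

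## II. Exact Control for a Load and for the Population

### A. Architecture and main results

A load has a finite state space $\mathsf X$ and a finite action set $\mathsf A$. Action $a$ is available in exactly one state $x(a)$, and leads to $x'$ with probability $Q(a,x')$. A *transition* is a pair $e=(a,x')$ with $Q(a,x')>0$, regarded as an arc from $x(a)$ to $x'$.

*It is assumed throughout that the graph $(\mathsf X,\mathsf E)$ of transitions is strongly connected and aperiodic.* The load is *fully controlled* if each $Q(a,\cdot)$ is a point mass. In that case we identify $\mathsf A$ with $\mathsf E$.

A *schedule* is a sequence of probability vectors $f_0,f_1,\dots$ on $\mathsf A$ such that
$$
\mu_{t+1}(x')=\sum_a f_t(a)Q(a,x'),\qquad\text{where}\quad \mu_t(x):=\sum_{a:\,x(a)=x}f_t(a). \tag{1}
$$
It is *$\varepsilon$-interior*, with $0<\varepsilon\le1$, if $f_t(a)\ge\varepsilon$ for all $t$ and $a$. It is *stationary* if it does not depend on $t$.

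The loads of [1] are fully controlled, with
$$
f_t(x,x')=\mu_t(x)P_{\zeta_t}(x,x'). \tag{2}
$$
Each load can compute this schedule from $\mu_0$ and the scalar broadcast.

A *local rule* chooses the action $A_t$ using $f_0,\dots,f_t$, the load's own history, and private randomness. It is *exact* for a schedule if $X_0\sim\mu_0$ implies $\mathsf P\{A_t=a\}=f_t(a)$ for all $t$ and $a$. The Markov rule, which chooses $a$ with probability $f_t(a)/\mu_t(x(a))$, is exact.

A *service metric* is a scalar or vector function $\ell$ on $\mathsf E$. Examples are energy used and the indicator of a start. Write $f(\ell)=\sum f(a)Q(a,x')\ell(a,x')$ and $E_t=(A_t,X_{t+1})$. The deviation from the population average is
$$
D_t(\ell)=\sum_{u=0}^{t-1}\bigl[\ell(E_u)-f_u(\ell)\bigr].
$$

The maximum norm is denoted $|\cdot|$. The letter $K$ denotes a constant that may change from line to line, but never depends on $t$, $\varepsilon$ or the schedule.

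**Theorem 2.1.** *Suppose the load is fully controlled. There is a constant $K$, depending only on the graph, with the following property. For each $\varepsilon$ there is a local rule that is exact for every $\varepsilon$-interior schedule, and under which, with probability one,*
$$
|D_t(\ell)|\le K\,\max_e|\ell(e)|\;\frac1\varepsilon\log\frac2\varepsilon\qquad\text{for all } t\ge0\text{ and all }\ell. \tag{3}
$$

Summation by parts shows that moving-window and discounted sums, which are the metrics used in [3], deviate by at most twice this bound.

For loads with exogenous noise, call $\ell:\mathsf E\to\mathbb R^m$ *steerable* if the set $\{f(\ell): f\text{ stationary}\}$ has nonempty interior.

**Theorem 2.2.**

*(i) Let $\ell:\mathsf E\to\mathbb Z^m$ be steerable. For each $\varepsilon$ there is a local rule that is exact for every $\varepsilon$-interior schedule, and under which*
$$
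\mathsf P\{|D_t(\ell)|>r\}\le Ke^{-\varepsilon r/K},\qquad t,r\ge0 .
$$

*(ii) Let $\ell:\mathsf E\to\mathbb R$ be non-steerable. There is a function $\Delta$ on $\mathsf E$ such that, for every schedule and every rule exact for it,*
$$
\Bigl|\,\mathsf E[D_t(\ell)^2]^{1/2}-\Bigl(\sum_{u<t}f_u(\Delta^2)\Bigr)^{1/2}\Bigr|\le K .
$$

*In both parts $K$ depends only on the load and on $\ell$.*

The two theorems are proved in Section II-C.

### B. Lifted load model

Fix $\ell:\mathsf E\to\mathbb Z^m$, and give the load a counter $S_{t+1}=S_t+\ell(E_t)$. The pair $(X_t,S_t)$ is its *lifted state*. With $c_t=\sum_{u<t}f_u(\ell)$,
$$
D_t(\ell)=(S_t-c_t)-S_0. \tag{4}
$$

For a summable function $F$ on $\mathsf A\times\mathbb Z^m$, define its departures and arrivals by
$$
F^-(x,s)=\sum_{a:\,x(a)=x}F(a,s),\qquad F^+(x',s)=\sum_a Q(a,x')\,F\bigl(a,s-\ell(a,x')\bigr).
$$
A *flow* is a sequence with $F_{t+1}^-=F_t^+$. Negative values are allowed, so flows form a vector space that is invariant under translation in $s$. A *lift* of $f$ is a flow with $\sum_sF_t(a,s)=f_t(a)$. It is *causal* if $F_t$ is determined by $f_0,\dots,f_t$.

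A nonnegative causal lift defines a local rule. The load draws $S_0$ from $F_0^-(X_0,\cdot)/\mu_0(X_0)$. At time $t$ it chooses an available action $a$ with probability
$$
F_t(a,S_t)\big/F_t^-(X_t,S_t). \tag{5}
$$
By induction $(A_t,S_t)$ has law $F_t$, so the rule is exact. In view of (4), we need a nonnegative causal lift that is concentrated near $c_t$.

We first remove arithmetic obstructions. For $z\in\mathbb R^{\mathsf E}$ write $z(\ell)=\sum_ez(e)\ell(e)$, and let $\partial z(x)$ be the inflow minus the outflow at $x$. Put
$$
\Lambda=\{z\in\mathbb Z^{\mathsf E}:\ \partial z=0,\ z(1)=0\}.
$$
Call $\ell$ *reduced* if $\{z(\ell):z\in\Lambda\}=\mathbb Z^m$.

**Lemma 2.3.** *For every $\ell:\mathsf E\to\mathbb Z^n$ there are a reduced $\ell'$ and a matrix $M$ such that $|D_t(\ell)-MD_t(\ell')|\le K$ for every walk, schedule and time. If $\ell$ is steerable, so is $\ell'$.*

If $\ell'$ has dimension zero, then $D_t(\ell)$ is bounded under the Markov rule. We ignore this case below.

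The next lemma says that a surplus at one lifted state can be made to cancel a deficit at another.

**Lemma 2.4.** *Let $\ell$ be reduced, and suppose that the load is fully controlled or that $\ell$ is steerable. For any lifted states $\xi,\xi'$ there is a flow $H$ such that*
$$
H_0^-=\delta_\xi-\delta_{\xi'},\qquad \|H_u\|_1\le Ke^{-u/K},\qquad H_u(a,s)=0\ \text{ for } |s|>K(1+u).
$$
*In the fully controlled case $H_u=0$ for $u\ge K$. Here $K$ may depend on $\xi,\xi'$.*

Both lemmas are proved in Appendix A. Let $n_t\in\mathbb Z^m$ be the coordinatewise integer part of $c_t$.

**Proposition 2.5.** *Under the assumptions of Lemma 2.4, there is $\gamma>0$ such that every schedule has a causal signed lift $\Sigma$ with*
$$
\sum_{a,s}|\Sigma_t(a,s)|\,e^{\gamma|s-n_t|}\le K,\qquad t\ge0. \tag{6}
$$
*In the fully controlled case, $\Sigma_t$ is supported on $|s-c_t|\le K$.*

*Proof.* Let $\rho_t$ be the product distribution on $n_t+\{0,1\}^m$ with mean $c_t$. The trial solution $\Phi_t(a,s)=f_t(a)\rho_t(s)$ has the correct marginal. It fails to be a flow by the amount
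$$
\sigma_t=\Phi_{t-1}^+-\Phi_t^-,\qquad t\ge1.
$$
This defect has $\|\sigma_t\|_1\le2$ and is supported within distance $K$ of $n_t$. By (1) and the definition of $c_t$,
$$
\sum_s\sigma_t(x,s)=0\quad\text{for each }x,\qquad \sum_{x,s}s\,\sigma_t(x,s)=c_{t-1}+f_{t-1}(\ell)-c_t=0. \tag{7}
$$

Let $\mathbf e_j$ be the $j$th unit vector, and put $\nabla_jp(\cdot,s)=p(\cdot,s-\mathbf e_j)-p(\cdot,s)$. The first identity in (7) gives
$$
\sigma_t(x,\cdot)=\sum_s\sigma_t(x,s)(\delta_s-\delta_{n_t}).
$$
Telescope each difference along a shortest lattice path. This yields
$$
\sigma_t=\sum_{j=1}^m\nabla_jp_{t,j},
$$
where $\|p_{t,j}\|_1\le K$ and $p_{t,j}$ is supported within distance $K$ of $n_t$.

The first moment of the right side in direction $j$ equals the total mass of $p_{t,j}$. By the second identity in (7), this mass is zero. Hence, for a fixed state $\alpha$,
$$
p_{t,j}=\sum_\xi p_{t,j}(\xi)\bigl(\delta_\xi-\delta_{(\alpha,n_t)}\bigr).
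$$
Up to translation, only finitely many pairs of lifted states occur here. Lemma 2.4 therefore gives a flow $H^{t,j}$ with initial departures $p_{t,j}$. It obeys the bounds of that lemma, centered at $n_t$, with uniform constants. Define
$$
\Sigma_t=\Phi_t+\sum_{j=1}^m\sum_{v=1}^t\nabla_jH^{v,j}_{t-v}.
$$

The terms with $v=t$ contribute $\sigma_t$ to $\Sigma_t^-$. Consequently
$$
\Sigma_t^-=\Phi_{t-1}^++\sum_j\sum_{v<t}\nabla_j\bigl(H^{v,j}_{t-1-v}\bigr)^+=\Sigma_{t-1}^+ ,
$$
so $\Sigma$ is a flow. Every term containing $\nabla_j$ sums to zero over $s$, so the marginal is $f_t$. Only $f_0,\dots,f_t$ have been used.

The term with index $v$ has norm at most $Ke^{-(t-v)/K}$ and lies within distance $K(1+t-v)$ of $n_t$. This gives (6) for small $\gamma$. In the fully controlled case only terms with $t-v<K$ are present. ∎

### C. Smoothing and truncation

Interiority has not been used so far. It enters in the next lemma, where $*$ denotes convolution in $s$.

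**Lemma 2.6.** *There is $K_1\ge1$ with the following property. Let $\Sigma$ be the lift in Proposition 2.5 of an $\varepsilon$-interior schedule. Let $\psi>0$ be bounded, with $\log\psi$ Lipschitz of constant $\kappa\le\varepsilon/K_1$. Then*
$$
0\le(\psi*\Sigma_t)(a,s)\le2f_t(a)\psi(s-n_t).
$$

*Proof.* Take $K_1\ge1/\gamma$, so that $\kappa\le\gamma$. Convexity gives $e^{\kappa r}-1\le(\kappa/\gamma)e^{\gamma r}$ for $r\ge0$. Since $\Sigma_t(a,\cdot)$ has total mass $f_t(a)$,
$$
\begin{aligned}
|(\psi*\Sigma_t)(a,s)-f_t(a)\psi(s-n_t)|
&\le\sum_{s'}|\Sigma_t(a,s')|\,|\psi(s-s')-\psi(s-n_t)|\\
&\le\psi(s-n_t)\,\frac\kappa\gamma\sum_{s'}|\Sigma_t(a,s')|e^{\gamma|s'-n_t|}.
\end{aligned}
$$
By (6) this is at most $\varepsilon\psi(s-n_t)\le f_t(a)\psi(s-n_t)$ when $K_1$ is large. ∎

*Proof of Theorem 2.2.* (i) By Lemma 2.3 we may assume that $\ell$ is reduced. Put $\kappa=\varepsilon/K_1$, and let $\nu$ be the probability distribution proportional to $e^{-\kappa|s|}$. By Lemma 2.6, $F=\nu*\Sigma$ is a nonnegative causal lift, and under (5)
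$$
\mathsf P\{S_t=s\}\le2\nu(s-n_t).
$$
The sums of $e^{-\kappa|s|}$ and $e^{-\kappa|s|/2}$ are both of order $\kappa^{-m}$. Hence $\nu\{|s|>r\}\le Ke^{-\kappa r/2}$, and the claim follows from (4).

(ii) Here $f(\ell)$ takes a single value $\bar\ell$ on stationary schedules. One of these schedules is strictly positive, since choosing actions uniformly gives an irreducible chain. The linear functional $f\mapsto f(\ell-\bar\ell)$ therefore vanishes on all real solutions of the stationary form of (1). It is thus a linear combination of those equations.

This means that there is a function $h$ on $\mathsf X$ for which
$$
\Delta(a,x')=\ell(a,x')-\bar\ell+h(x')-h(x(a))
$$
satisfies $\sum_{x'}Q(a,x')\Delta(a,x')=0$ for every $a$. Then $D_t(\ell)$ differs from $\sum_{u<t}\Delta(E_u)$ by at most $4\max|h|$. This sum is a martingale under every rule. Under an exact rule its variance is $\sum_{u<t}f_u(\Delta^2)$. ∎

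A hard bound requires a smoothing kernel with finite support. Truncating the kernel creates small negative values. These are covered by a *cushion*, which is a widely spread population that moves with $c_t$ but need not follow the schedule. It is constructed in Appendix B.

**Lemma 2.7.** *Let the load be fully controlled and $\ell$ reduced. There is $K$ such that, for each integer $R\ge K/\varepsilon$, every $\varepsilon$-interior schedule causally determines a flow $G$ of probability measures with these properties.*

*(i) $G_t(a,s)=0$ if $|s-c_t|>4R$, and $G_t(a,s)>0$ if $|s-c_t|\le2R$.*

*(ii) Every positive value of $G_t$ is at least $\beta:=\varepsilon/(KR^m)$.*

*(iii) For some $T=T(\varepsilon,R)$ and each $t$, all lifted states in the support of $G_t^-$ can reach one common lifted state at time $t+T$, using at each time $u$ only steps in the support of $G_u$.*

*Proof of Theorem 2.1.* Apply Lemma 2.3 to the vector of indicators of all transitions. Every metric is a linear combination of these. It therefore suffices to prove the bound for one reduced $\ell$. Set
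$$
\eta=\frac{\varepsilon}{20},\qquad\kappa=\frac{\varepsilon}{2K_1},\qquad R=\Bigl\lceil\frac{K_2}{\varepsilon}\log\frac2\varepsilon\Bigr\rceil .
$$
Then $e^{-\kappa R}\le(\varepsilon/2)^{K_2/(2K_1)}$, while $\eta\beta\ge\varepsilon^{2m+2}/(KK_2^m)$. We can therefore choose $K_2$, independently of $\varepsilon$, so that Lemma 2.7 applies and
$$
2e^{-\kappa R}\le\eta\beta/2. \tag{8}
$$

Let $g_t(a)=\sum_sG_t(a,s)$, which is a schedule. Subtract it from $f$ by setting
$$
\tilde f_t=(f_t-\eta g_t)/(1-\eta).
$$
This schedule is $(\varepsilon/2)$-interior and depends causally on $f$.

The sum $\sum_{u<t}g_u(\ell)$ is the difference between the means of $s$ under $G_t$ and $G_0$. By Lemma 2.7(i) it is within $8R$ of $c_t$. Hence
$$
\Bigl|\sum_{u<t}\tilde f_u(\ell)-c_t\Bigr|\le\frac{8R\eta}{1-\eta}\le\frac R2. \tag{9}
$$

Let $\tilde\Sigma$ be the signed lift of $\tilde f$. Put $\psi(s)=e^{-\kappa\min(|s|,R)}$, and let $\nu$ be the probability distribution proportional to $\psi-e^{-\kappa R}$. It is supported on $|s|\le R$, and its normalizing constant is at least $1-e^{-\kappa R}\ge1/2$. Lemma 2.6 gives $\psi*\tilde\Sigma_t\ge0$, so
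$$
\nu*\tilde\Sigma_t\ge-2e^{-\kappa R}. \tag{10}
$$
By (9) and Proposition 2.5, $\nu*\tilde\Sigma_t$ vanishes outside $|s-c_t|\le2R$, provided $K_2$ is large. Now define
$$
F_t=(1-\eta)\,\nu*\tilde\Sigma_t+\eta G_t .
$$
This is a causal lift of $f$. By (8), (10) and Lemma 2.7,
$$
F_t\ge\tfrac12\eta G_t,\qquad \operatorname{supp}F_t=\operatorname{supp}G_t. \tag{11}
$$
The rule (5) is thus exact and keeps $|S_t-c_t|\le4R$. By (4), $|D_t(\ell)|\le8R$. ∎

The table $F_t$ has at most $|\mathsf E|(8R+1)^m$ nonzero entries. If only one integer-valued metric is to be protected, we may take $m\le1$.

### D. Finite populations under feedback

Consider $N$ identical, fully controlled loads, and let $\mu_0$ be the empirical distribution of their initial states. The schedule may now be produced by feedback. That is, $f_t$ may depend on everything that happens before the actions at time $t$ are chosen. We assume only that it satisfies (1) and is $\varepsilon$-interior along every sample path.

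Let $f_t^N(a)$ be the fraction of loads that take action $a$ at time $t$.

**Theorem 2.8.** *In this setting there is a constant $K_\varepsilon$, depending only on the graph and $\varepsilon$, for which the following hold.*

*(i) If the loads use the rule of Theorem 2.1 with independent randomness, then each satisfies (3), and*
$$
\sup_t\mathsf E\|f_t^N-f_t\|_1\le K_\varepsilon/\sqrt N .
$$

*(ii) Suppose the loads in each initial state are numbered, and each load knows $N$ and its own number. There is a deterministic rule, using no communication other than the broadcast, under which each load satisfies (3), and*
$$
\sup_t\|f_t^N-f_t\|_1\le K_\varepsilon/N .
$$

*Proof.* In case (ii), the $n$ loads at a lifted state are divided, in order of rank, among the actions of positive probability in (5). The group sizes differ by less than one from $n$ times these probabilities. Initial counters are assigned in the same way. Loads arriving at a lifted state are ranked first by the arc used and then by their previous rank. All occupancy numbers are functions of the broadcast, so each load can update them, and its own rank, by itself.

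In both cases a load in the support of $F_t^-$ moves into the support of $F_t^+=F_{t+1}^-$. This is true however the schedule is chosen, so (3) holds.

The error is bounded by summing local errors against a contracting chain, as in [12]. Let $\Pi_t$ be the transition matrix on lifted states defined by (5). Let $d_t$ be the empirical distribution of lifted states minus $F_t^-$. Let $\omega_t$ be the empirical distribution of the pairs $(A_t,S_t)$, minus the distribution obtained by applying (5) to the empirical lifted states. Then
$$
d_{t+1}=d_t\Pi_t+\omega_t^+,\qquad\|f_t^N-f_t\|_1\le\|d_t\|_1+\|\omega_t\|_1 .
$$

The vectors $d_0$ and $\omega_t$ have zero sum, and lie in sets of size at most $J=|\mathsf E|(8R+1)^m$ fixed before they are drawn. In case (ii) their norms are at most $J/N$. In case (i) each is an average of $N$ conditionally independent, centered indicator vectors. Its expected norm is at most $\sqrt{J/N}$, by the Cauchy–Schwarz inequality.

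By (11) and Lemma 2.7, all rows of $\Pi_t\cdots\Pi_{t+T-1}$ give mass at least $q=(\eta\beta/2)^T$ to one common state. This product contracts zero-sum vectors by the factor $1-q$. On every sample path, therefore,
$$
\|d_t\|_1\le\|d_0\|_1+\sum_{u<t}(1-q)^{\lfloor(t-1-u)/T\rfloor}\|\omega_u\|_1 .
$$
Both claims follow. ∎

The BA thus sees the mean-field model, driven by its actual input, plus an output error. In case (ii) this error never exceeds the consumption of a fixed number of loads, however large the population.

### E. Capacity

Let the load be fully controlled, with power consumption $\mathcal U(x)$. Fix a strictly positive stationary schedule $f^\circ$ as the nominal behavior, and let $y^0$ be its mean power. Fix a real vector of service metrics $\ell$, centered so that $f^\circ(\ell)=0$.

For a tolerance $B$, there are two natural sets of reference signals $r=\{r_t\}$.

- $\mathcal R_B^{\rm avg}$ contains $r$ if some schedule has $\mu_t(\mathcal U)=y^0+r_t$ and $|\sum_{u<t}f_u(\ell)|\le B$ for all $t$.
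- $\mathcal R_B^{\rm ind}$ contains $r$ if some random walk on the graph has $\mathsf E\,\mathcal U(X_t)=y^0+r_t$ and, with probability one, $|\sum_{u<t}\ell(E_u)|\le B$ for all $t$.

Initial distributions are free in both definitions. The law of the walk is arbitrary, and may be chosen with knowledge of all of $r$.

**Theorem 2.9.** *For a fully controlled load there is $K$, depending on the graph, $f^\circ$ and $\ell$, such that for all sufficiently large $B$,*
$$
\Bigl(1-K\sqrt{\tfrac{\log B}{B}}\Bigr)\mathcal R_B^{\rm avg}\ \subset\ \mathcal R_B^{\rm ind}\ \subset\ \mathcal R_B^{\rm avg}.
$$
*The first inclusion is realized by a local rule that is causal in the given schedule. No interiority is required.*

*Proof.* The second inclusion follows by taking expectations.

For the first, replace the schedule by $(1-\delta)f_t+\delta f^\circ$. The new schedule tracks $(1-\delta)r$, its cumulative mean service is bounded by $(1-\delta)B$, and it is $(\delta\min f^\circ)$-interior. By Theorem 2.1, the service of each load is bounded by
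$$
(1-\delta)B+K'\delta^{-1}\log(2/\delta).
$$
This is at most $B$ when $\delta=K\sqrt{\log B/B}<1$ and $K$ is large. ∎

## III. Guarantees for a Large Number of Pools

The state of a pool pump in [1] is its mode, $\oplus$ or $\ominus$, together with the time spent in that mode. The function $\mathcal U$ is the indicator of $\oplus$. As a service metric it is evaluated at the state from which a transition departs.

### A. The randomized design

The matrices $P_\zeta$ of [1] come from the control problem of Todorov [18]. They are continuous in $\zeta$ and have the same positive entries as $P_0$.

**Corollary 3.1.** *Suppose that $P_0$ is irreducible and aperiodic, that $\mu_0>0$, and that the broadcast stays in a fixed compact interval. Then there is a local rule whose mean-field model is exactly $\mu_{t+1}=\mu_tP_{\zeta_t}$, and under which the run time and number of starts of every pump stay within a constant of their population averages for all time.*

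*Proof.* Let $p$ be the least positive entry of $P_\zeta$ over the interval, and choose $k$ with $P_0^k>0$. Then $\mu_t\ge p^k$ for $t\ge k$, and $\mu_t\ge p^t\min\mu_0$ for $t<k$. The schedule (2) is therefore $\varepsilon$-interior with $\varepsilon=p^{k+1}\min\mu_0$, and Theorem 2.1 applies. ∎

The linearization in [1], including its poles and zeros, is consequently unchanged. The numerical model of [1] has extremely rare transitions, so for that model the constant is of theoretical interest only.

The rule keeps running sums of the schedule. Some such extension of the finite-state architecture is necessary.

**Proposition 3.2.** *In the setting of Corollary 3.1, suppose that the steady-state probability $\bar y(\zeta)$ of being on is not constant on the interval. Consider any rule that, for constant input, is a time-homogeneous Markov chain on a finite set of states, each of which determines the mode. For some constant input, no constant bounds $\sup_t|D_t(\mathcal U)|$ almost surely.*

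*Proof.* By continuity, $\bar y(\zeta)$ is irrational for some $\zeta$, and for this input $\mu_t(\mathcal U)\to\bar y(\zeta)$. The chain has a reachable cycle, which it repeats any given number of times with positive probability. The mean of $\mathcal U$ on this cycle is rational. The deviation therefore grows linearly in the number of repetitions. ∎

### B. An explicit rule

Suppose that only mean power must be reproduced, and that a pump may switch at any step. A lift with small constants can then be written down directly. It is a discrete-time relative of the design in [4].

**Proposition 3.3.** *Let $b\ge1$ be an integer, and let $y_t\in[0,1]$ be revealed online. There is a rule under which the pump is on at time $t$ with probability $y_t$, and*
$$
\Bigl|\sum_{u<t}(\mathcal U(X_u)-y_u)\Bigr|<b,\qquad \mathsf P\{\text{start at }t+1\}\le(y_{t+1}-y_t)_++\frac1{2b}.
$$

*Proof.* Let $\lambda$ be the uniform distribution on $[0,b]$, and put $c_t=\sum_{u<t}y_u$. Prescribe the joint law of mode and run-time counter by
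$$
F_t(\oplus,s)=\lambda[c_t-s,\ c_{t+1}-s],\qquad F_t(\ominus,s)=\lambda[c_{t+1}-s,\ c_t-s+1].
$$
Since $b$ is an integer, $\sum_sF_t(\oplus,s)=y_t$.

Let $I_s=[c_{t+1}-s,c_{t+1}-s+1]$. The mass arriving at level $s$ at time $t+1$ is $\lambda(I_s)$, which is also the mass prescribed there. To obtain the prescribed modes, put
$$
\theta_s=F_{t+1}(\oplus,s)-F_t(\oplus,s-1),
$$
and switch a mass $|\theta_s|$ on or off according to its sign.

On the support we have $-1<c_t-S_t<b$ and $0\le-S_0\le b-1$. By (4) this gives the first bound.

If $I_s\subset[0,b]$, then $\theta_s=(y_{t+1}-y_t)/b$. Unless $c_{t+1}$ is an integer, exactly two other intervals have positive mass. Their masses sum to $1/b$, and their values of $\theta_s$ sum to $(y_{t+1}-y_t)/b$. Since $|\theta_s|\le\lambda(I_s)$, the smaller of these two has magnitude at most $1/(2b)$. Summing the positive parts gives the second bound. ∎

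Take half-hour steps and $b=24$. Each pump then stays within twelve hours of the average run time forever. It makes on average at most one start per day beyond those forced by the reference.

### C. Lower bounds

**Proposition 3.4.**

*(i) For the two-state on/off load and each $\varepsilon\le1/4$, there is an $\varepsilon$-interior schedule and a time $t$ at which every exact rule has $|D_t(\mathcal U)|\ge1/(16\varepsilon)$ with probability at least $1/2$.*

*(ii) There are a pool model with eight states and a constant $c>0$ such that, for $\ell=\mathcal U-\frac12$ and all large $B$, the inclusion $(1-\delta)\mathcal R^{\rm avg}_B\subset\mathcal R^{\rm ind}_B$ with $0\le\delta\le1$ implies $\delta\ge c/\sqrt B$.*

*Both statements hold even if the whole future is known.*

*Proof.* (i) Give each of the two switches probability $\varepsilon$, and each of the two loops probability $\frac12-\varepsilon$. Let $t=\lfloor1/(4\varepsilon)\rfloor$. With probability at least $1-2\varepsilon t\ge\frac12$ there is no switch in the first $t$ steps. On this event $|D_t(\mathcal U)|=t/2\ge1/(16\varepsilon)$.

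(ii) Allow runs of length $1$, $3$ or $4$ in each mode. The graph has cycles of lengths $2$ and $5$, so it is aperiodic. Take a symmetric nominal schedule, so that $y^0=\frac12$.

We use two orbits of period four. The *long* orbit is on unless $t\equiv3\pmod 4$, and gains one unit of service per period. The *short* orbit is on only when $t\equiv1\pmod 4$, and loses one unit per period.

Let all loads follow the long orbit for $\lfloor B-K_0\rfloor$ periods. Then move half of them to the short orbit along a walk of bounded length, which exists by aperiodicity. For a suitable constant $K_0$, the resulting reference $r$ lies in $\mathcal R_B^{\rm avg}$. At all late times,
$$
\sum_{u<t}r_u\ge B-K,\qquad r_t=\tfrac12\ \text{ if }t\equiv1,\qquad r_t=-\tfrac12\ \text{ if }t\equiv3 .
$$

Suppose $(1-\delta)r\in\mathcal R_B^{\rm ind}$. This set is convex, and it contains $0$ because a pump can alternate with a random phase. It therefore suffices to treat $0<\delta\le\frac12$.

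Let $Y_t=\sum_{u<t}\ell(E_u)$ for the corresponding walk. Then $Y_t\le B$, and $\mathsf E[B-Y_t]\le\delta B+K$ at late times. For any two such times,
$$
\mathsf E|Y_{t'}-Y_t|\le2(\delta B+K). \tag{12}
$$

At each late odd time, the mode disagrees with the common mode of the two orbits with probability $\delta/2$. Fix such a time $t$, and put $n=\lfloor1/(2\delta)\rfloor$. With probability at least $1-(2n+1)\delta/2\ge\frac14$, there is no disagreement at any odd time in $[t,t+4n]$.

On this event the modes at consecutive even times in the interval agree. Otherwise the run containing the odd time between them would have the forbidden length $2$. Thus $|Y_{t+4n}-Y_t|=n$. Now (12) gives
$$
\frac1{16\delta}\le\frac n4\le2(\delta B+K),
$$
and the claim follows. ∎

## IV. Conclusions

For finite, irreducible and aperiodic loads that control their own transitions, an interior mean-field trajectory can be realized exactly while every load receives a hard guarantee. A grid-level controller can be designed from the mean-field model alone, and the guarantee added afterwards at the load. Without interiority, the worst-case loss of capacity is of order $B^{-1/2}$, up to a logarithmic factor.

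Several questions remain open.

1. Is the logarithm in Theorem 2.1 necessary? The scale in Theorem 2.2(i) already matches the lower bound.
2. How do the best constants depend on the graph? No attempt was made to optimize them, and the constant $K_\varepsilon$ obtained for Theorem 2.8 is very large.
3. What is the least relative entropy cost of a hard guarantee? The rule preserves the law of each transition, but it changes the law of the path and hence the welfare criterion of [1].
4. How should a load recover from lost messages? The rule assumes that the entire broadcast is received.

## Appendix

Fix a state $\alpha$ and a closed walk $W$ from $\alpha$ that uses every arc. Let $w$ be its vector of arc counts. We use Euler's theorem in this form: a strictly positive integer vector $z$ with $\partial z=0$ is the count vector of a closed walk from $\alpha$.

### A. Reduction and coupling: Proofs of Lemmas 2.3 and 2.4

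*Proof of Lemma 2.3.* The group $\mathbb Z^{\mathsf E}/\Lambda$ is torsion-free, so there is a homomorphism $\pi:\mathbb Z^{\mathsf E}\to\Lambda$ that fixes $\Lambda$. Let the columns of $M$ be a basis of the lattice $\{z(\ell):z\in\Lambda\}$. Define $\ell'$ by
$$
M\ell'(e)=(\pi\delta_e)(\ell).
$$
Then $Mz(\ell')=z(\ell)$ for $z\in\Lambda$, so $\ell'$ is reduced.

The linear map $z\mapsto z(\ell-M\ell')$ vanishes on the real span of $\Lambda$. This span is the kernel of $z\mapsto(\partial z,z(1))$, so the map is a linear function of $(\partial z,z(1))$.

Regard $f_u$ as the vector $f_u(a)Q(a,x')$ on $\mathsf E$, and take $z=\sum_{u<t}(\delta_{E_u}-f_u)$. Then $z(1)=0$ and
$$
\partial z=\delta_{X_t}-\delta_{X_0}-\mu_t+\mu_0,
$$
which is bounded. This proves the estimate.

For stationary $f$ we have $\partial f=0$ and $f(1)=1$, so $f(\ell)-Mf(\ell')$ is constant. If $\ell$ is steerable, then $M$ is square and invertible, and $\ell'$ is steerable. ∎

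*Proof of Lemma 2.4.* We first show that any two lifted states lead to a common one along walks of equal length. By aperiodicity, both can reach $\alpha$ at the same time. Since $\ell$ is reduced, the remaining difference of counters is $z(\ell)$ for some $z\in\Lambda$. For large $n$, both $nw$ and $nw+z$ are count vectors of closed walks from $\alpha$. These walks have equal length, and appending them in the appropriate order cancels the difference.

Next we control two loads, started at $\xi$ and $\xi'$, so that their lifted states agree from some time $\tau$ onward. In the fully controlled case they follow the two walks and then move together, so $\tau$ is bounded.

Suppose instead that $\ell$ is steerable. There are stationary schedules $f^0,\dots,f^n$ and $\delta>0$ such that, for each Euclidean unit vector $v$, some $i$ satisfies
$$
\langle v,f^i(\ell)-f^0(\ell)\rangle\le-\delta .
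$$
By mixing with a positive stationary schedule, we may take them all strictly positive. The Markov rule of each $f^i$ is then irreducible. By Poisson's equation, its expected service over $k$ steps is $kf^i(\ell)+O(1)$ from any initial state.

Run the two loads with independent noise, in blocks of $k$ steps. Let $Y$ be the first counter minus the second at the start of a block. The second load uses the rule of $f^0$. The first uses the rule of the $f^i$ selected by $v=Y/\|Y\|_2$. The increment $Y'$ over the block is bounded, and
$$
\|Y+Y'\|_2\le\|Y\|_2+\langle v,Y'\rangle+\frac{\|Y'\|_2^2}{2\|Y\|_2}.
$$
Choose $k$ large, and then $R_0$ large. The drift of $\|Y\|_2$ per block is at most $-1$ whenever $\|Y\|_2>R_0$. By the Azuma–Hoeffding inequality, the time to reach $\{\|Y\|_2\le R_0\}$ has an exponential moment, uniformly over bounded sets of starting points.

On reaching this set, the loads attempt the two walks found above. Up to translation there are finitely many cases. An attempt therefore has bounded duration and succeeds with probability at least some $p>0$. After a failure the block procedure resumes, and after a success the loads move together.

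If a round consisting of one return and one attempt lasts $\tau_1$ steps, then
$$
\mathsf E[e^{\gamma'\tau_1};\text{failure}]\le1-p+\mathsf E[e^{\gamma'\tau_1}-1]\le1-p/2
$$
for small $\gamma'>0$, uniformly in the past. Summing over rounds shows that $\tau$ has an exponential moment.

Let $H_u$ be the difference between the laws of $(A_u,S_u)$ for the two loads. Each sequence of laws is a flow, and $\|H_u\|_1\le2\mathsf P\{\tau>u\}$. The bound on the support holds because counters have bounded increments. ∎

### B. The cushion: Proof of Lemma 2.7

*1) Rounding the cumulative schedule.* Put $Z_t=\sum_{u<t}f_u$ for $t\ge0$, and $Z_t=tw/w(1)$ for $t<0$. Then $Z_t(1)=t$ and $\|\partial Z_t\|_1\le2$. Extend $c_t=Z_t(\ell)$ to negative times.

By aperiodicity there is an integer vector $z^*$ with $\partial z^*=0$ and $z^*(1)=1$. The vector $Z_t-tz^*$ is within bounded distance of the real span of $\Lambda$, and hence of $\Lambda$. We can therefore choose an integer vector $\hat Z_t$, as a function of $Z_t$, with
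$$
\partial\hat Z_t=0,\qquad\hat Z_t(1)=t,\qquad|\hat Z_t-Z_t|\le K .
$$

Choose $z_j\in\Lambda$ with $z_j(\ell)=\mathbf e_j$. For $t'\ge t$, every entry of $Z_{t'}-Z_t$ is at least $\varepsilon(t'-t)/w(1)$. So there is an integer $L\le K/\varepsilon$ such that
$$
\hat Z_{t'}-\hat Z_t+z-w>0\qquad\text{whenever }t'-t\ge L\text{ and }z\in\{0,\pm z_1,\dots,\pm z_m\}.
$$
Thus $\hat Z_{t'}-\hat Z_t+z$ is the count vector of a closed walk from $\alpha$, of length $t'-t$, that begins with $W$. Fix one such walk for each count vector.

Any walk of length at most $2L$ that starts from $(\alpha,\hat Z_{t-L}(\ell))$ at time $t$ keeps its counter within $KL$ of $c_u$ at each time $u$. We require $R$ to exceed this bound.

*2) The flow.* A random walker chooses a phase uniformly modulo $L$, and starts a block at each time $t\ge-L$ with that phase. At the start of a block it is at
$$
\bigl(\alpha,\ \hat Z_{t-L}(\ell)+V\bigr),
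$$
where $V$ is initially uniform on the cube $\{v\in\mathbb Z^m:|v|\le3R\}$.

The walker draws $z$ uniformly from $\{0,\pm z_1,\dots,\pm z_m\}$, and replaces it by $0$ if $V+z(\ell)$ would leave the cube. It then follows the walk with counts $\hat Z_t-\hat Z_{t-L}+z$. The next block starts in the required position, with $V$ replaced by $V+z(\ell)$. This update is symmetric, so $V$ remains uniform.

Let $G_t$ be the law of the walker's arc and counter at time $t\ge0$. It is a flow, and it depends causally on the schedule.

*3) Verification.* During a block the counter is within $R$ of $c_t+V$. This gives the outer bound in (i).

Given $a$ and $t$, some phase makes the walker traverse $a$ at time $t$ as part of $W$. For that phase, the counter is $V$ plus a fixed point within $R$ of $c_t$. It therefore takes every value with $|s-c_t|\le2R$. This completes (i).

The arc and counter at time $t$ are determined by the phase, the current $V$, and the current draw. This triple is uniform on a set of size $L(6R+1)^m(2m+1)$, which gives (ii).

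For (iii), let $T=(3mR+3)L$. From any lifted state in the support of $G_t^-$, the walker can, with positive probability, finish its block, bring $V$ to $0$ in at most $3mR$ further blocks, and keep it there. It then reaches $(\alpha,\hat Z_{t_1-L}(\ell))$ at a block start $t_1$ with $L\le t+T-t_1<2L$.

From there, follow the walk with counts $\hat Z_{t+T-L}-\hat Z_{t_1-L}$. It stays within $R$ of $c_u$, so by (i) its steps lie in the support of $G$. It ends at $(\alpha,\hat Z_{t+T-L}(\ell))$, which does not depend on the starting state. ∎
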